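# A Short Regret Analysis of Bias-Span-Constrained Exploration-Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bound of SCAL, the algorithm of Fruit, Pirotta, Lazaric and Ortner (2018) for *weakly communicating* Markov decision processes whose optimal bias has span at most a known constant $c$. With $S$ states, $A$ actions and at most $\Gamma$ successors per state-action pair, the bound is $O(\max\{r_{\max},c\}\sqrt{\Gamma SAT\ln(T/\delta)})$. We analyze the algorithm unchanged. Optimism is read off the planner's stopping test at a single state, so no fixed point, limit or constrained optimization problem appears. The rest takes one martingale and one sum over visit counts. The proof also removes the additive term of order $S^2A\ln^2(T/\delta)$ left by the original analysis, so the bound holds with an absolute constant uniformly in $T$.

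## 1 Introduction

An agent learning to control an unknown Markov decision process (MDP) pays for information with lost reward, and *regret* measures the total price. For the average-reward criterion, Jaksch et al. (2010) bounded the regret of an optimistic algorithm in terms of the diameter $D$. Bartlett and Tewari (2009) replaced $D$ by the span of the optimal bias, which stays finite in weakly communicating MDPs, but gave no tractable way to plan. Fruit et al. (2018) supplied one. Their algorithm SCAL truncates the iterates of extended value iteration to span $c$, and their main result (Thm. 12) bounds its regret by $\widetilde O(c\sqrt{\Gamma SAT})$.

Their proof studies gain maximization under a span constraint. It shows that the truncated Bellman operator has a fixed point, that a unichain policy realizes it, and that perturbing the model changes its gain only slightly. The regret is then controlled through four martingales, a bound on the number of episodes, and two sums over visit counts. This leaves an extra term $\max\{r_{\max},c\}S^2A\ln^2(T/\delta)$, which is neglected for large $T$.

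The closest later work is by Qian et al. (2018), who analyze a variant with exploration bonuses. They isolate a dominance principle for optimism, but still rely on the convergence theory of the planner and keep the $S^2A$ term. Boone and Zhang (2024) treat more general projections, again through fixed points and growth rates of iterates. Hong et al. (2025) give a compact analysis of a different, discounted algorithm, with known rewards and with $S$ in place of $\Gamma$. Boone and Zhang (2024) and Zamir et al. (2026) reach the sharper minimax rate with other algorithms and finer variance arguments. The lower-order term of Zamir et al. already scales with $\Gamma SA$.

In this paper, we prove the theorem for SCAL itself from three observations.

1. *Optimism needs checking at only one state.* Slide the optimal bias up until it touches the computed value vector from below. At the contact point the Bellman residual is nearly at least the optimal gain, and the stopping test says that the residual is nearly constant.
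2. *Probability can be removed only from true successors.* The transition error therefore involves $\Gamma$ confidence intervals rather than $S$, and no second-order term is needed.
3. *One sum suffices.* The sum that bounds the estimation errors also bounds the planning errors and the number of episodes.

The first is the classical comparison argument behind the bounds of Odoni (1969) and the Collatz–Wielandt inequalities (see Gaubert and Gunawardena, 2004). Using the optimal bias as a subsolution of the truncated operator comes from Fruit et al. (2018) and Qian et al. (2018). We take the telescoping argument and the sum over counts from Jaksch et al. (2010), Cauchy–Schwarz over the support from Fruit et al. (2018), and the time-uniform confidence event from Fruit et al. (2020). The only results used without proof are the optimality equation and two standard concentration inequalities, all stated in Sec. 2.

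## 2 Preliminaries

Let $M$ be a finite weakly communicating MDP with $S$ states and at most $A$ actions per state. Playing $a$ in $s$ yields a reward in $[0,r_{\max}]$ with mean $r(s,a)$, and a next state drawn from a distribution $p_{sa}$ supported on at most $\Gamma$ states. Write $sp\{v\}=\max v-\min v$, and let $e$ be the all-ones vector. The optimal gain $g^*$ and bias $h^*$ satisfy the *optimality equation* (Puterman, 1994)

$$g^*+h^*(s)=\max_a\{r(s,a)+p_{sa}\cdot h^*\}\quad\text{for all }s.\tag{1}$$

It remains true if a constant is added to $h^*$.

**Learning problem.** The learner knows the states, the actions, $r_{\max}$ and a number $c\ge sp\{h^*\}$, and is given $\delta\in(0,1)$. Its regret is $\Delta(T)=\sum_{t=1}^T(g^*-r_t)$, where $r_t$ is the reward at step $t$. We set $H=r_{\max}+c$.

**Concentration.** We use the following two inequalities.

*Empirical Bernstein* (Audibert et al., 2009, Thm. 1). Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,R]$, with sample mean $\overline Y$ and $V=\frac1n\sum_i(Y_i-\overline Y)^2$. For any $x>0$, with probability at least $1-3\exp(-x)$,

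$$|\overline Y-\mathbb EY_1|\le\sqrt{2Vx/n}+3Rx/n.$$

*Azuma* (1967). If $(X_i)$ are martingale differences with $|X_i|\le R$, then for any $n\ge1$ and $x>0$,

$$\mathbb P\Big(\sum_{i\le n}X_i>R\sqrt{2nx}\Big)\le\exp(-x).$$

## 3 The Optimistic Algorithm

This section and the next recall SCAL. It runs in episodes, and episode $k$ starts at time $t_k$, with $t_1=1$. Let $N_k(s,a)$ count the earlier plays of $(s,a)$, and put $N_k^+=\max\{1,N_k\}$ and $b_k=\ln(2SAt_k/\delta)$.

### 3.1 Confidence sets

Fix a pair $(s,a)$ and omit it from the notation. Let $\widehat r$ and $\widehat p$ be its empirical mean reward and transition distribution, and $\widehat\sigma^2\le r_{\max}^2$ the sample variance of its rewards (either normalization will do). Define

$$\beta_r=\sqrt{\frac{14\widehat\sigma^2b_k}{N_k^+}}+\frac{49\,r_{\max}b_k}{3\max\{1,N_k-1\}},$$

$$\beta_p(s')=\sqrt{\frac{14\widehat p(s')(1-\widehat p(s'))b_k}{N_k^+}}+\frac{49\,b_k}{3\max\{1,N_k-1\}}.$$

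The confidence intervals are

$$B_r=[\widehat r-\beta_r,\widehat r+\beta_r]\cap[0,r_{\max}],\qquad B_p(s')=[\widehat p(s')-\beta_p(s'),\widehat p(s')+\beta_p(s')]\cap[0,1].$$

When $N_k\le1$ they are the full ranges, so undefined estimates may be given any admissible value. Call episode $k$ *good* if $r(s,a)\in B_r$ and $p_{sa}(s')\in B_p(s')$ for all $s,a,s'$.

**Lemma 1.** *With probability at least $1-\delta/2$, all episodes are good.*

*Proof.* As usual, regard the outcomes of the successive plays of each pair as an i.i.d. sequence. For every pair and every $n\ge1$, apply the empirical Bernstein inequality with $x=5\ln(2SAn/\delta)$ to the first $n$ rewards and to the first $n$ indicators of each next state. The total failure probability is at most

$$3SA(S+1)\sum_{n\ge1}\Big(\frac{\delta}{2SAn}\Big)^5\le\frac{6\delta}{32}\sum_{n\ge1}n^{-5}<\frac\delta2 .$$

For $n=N_k\le t_k$ we have $x\le5b_k$. Since $10\le14$ and $15\le49/3$, the deviations are then at most $\beta_r$ and $\beta_p(s')$. ∎

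SCAL fixes a reference state $\bar s$ and plans with the modified sets

$$\mathcal R_k(s,a)=[0,\max B_r],$$

$$\mathcal P_k(s,a)=\{\text{distributions }q:\ q(s')\in B_p(s')\text{ for all }s',\ \ q(\bar s)\ge\eta_k\}.$$

Fruit et al. (2018) take $\eta_k=r_{\max}/(ct_k)$, and their Def. 3 requires the sets $\mathcal P_k(s,a)$ to be non-empty. We allow any $\eta_k\in(0,1]$ that keeps them non-empty and satisfies $c\eta_k\le r_{\max}/t_k$. This includes their choice whenever it is well defined. Non-emptiness is automatic if $\eta_k\le1/t_k$, because then $(1-\eta_k)\widehat p+\eta_k\mathbf 1_{\bar s}\in\mathcal P_k(s,a)$.

### 3.2 Episodes

At the start of episode $k$, SCAL computes a policy $\pi_k$ as in Sec. 4. It then repeats the following.

1. In the current state $s$, draw $a\sim\pi_k(\cdot|s)$.
2. If $(s,a)$ has so far been played at most $N_k^+(s,a)$ times in this episode, execute $a$ and advance time.
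3. Otherwise, discard the draw and start episode $k+1$ in the same state.

The first draw of an episode is always executed.

## 4 Planning with ScOpt

The extended Bellman operator and its truncation are

$$L_kv(s)=\max_a\ \max_{\rho\in\mathcal R_k(s,a),\ q\in\mathcal P_k(s,a)}\{\rho+q\cdot v\},\qquad \mathcal T_kv(s)=\min\{L_kv(s),\ \min L_kv+c\}.$$

Both commute with adding a constant to $v$. Put $\gamma_k=1-\eta_k$ and $\varepsilon_k=r_{\max}/\sqrt{t_k}$, so that $c\eta_k\le\varepsilon_k$. The planner ScOpt starts from $u_0=0$, iterates $u_{n+1}=\mathcal T_ku_n-(\mathcal T_ku_n)(\bar s)e$, and returns the first $u_n$ with

$$sp\{u_{n+1}-u_n\}+\frac{2\gamma_k^n}{1-\gamma_k}sp\{u_1-u_0\}\le\varepsilon_k.$$

**Lemma 2.** *ScOpt stops after finitely many iterations.*

*Proof.* This is the usual contraction argument. Let $d=u-w$ for two vectors $u,w$. Every distribution $q$ with $q(\bar s)\ge\eta_k$ has $q\cdot d$ in the interval $I=\eta_kd(\bar s)+\gamma_k[\min d,\max d]$. If the termwise differences of two families of numbers lie in $I$, so do the difference of their maxima and the difference of their minima. Hence all entries of $L_ku-L_kw$, and then of $\mathcal T_ku-\mathcal T_kw$, lie in $I$. It follows that $sp\{u_{n+1}-u_n\}\le\gamma_k^n\,sp\{u_1-u_0\}$, and both terms of the test tend to zero. ∎

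Let $v_k$ be the returned vector, shifted to have minimum zero. In state $s$, ScOpt randomizes over triples $(a,\rho,q)$ so that the mean of $\rho+q\cdot v_k$ equals $\mathcal T_kv_k(s)$. If no such mixture exists, it picks a triple of least value. Since $\mathcal T_kv_k\le L_kv_k$, that can happen only when every triple has value above $\mathcal T_kv_k(s)$. The policy $\pi_k(\cdot|s)$ is the resulting law of $a$.

Define

$$Q_k(s,a)=\max_{\rho\in\mathcal R_k(s,a),\ q\in\mathcal P_k(s,a)}\{\rho+q\cdot v_k\},\qquad \overline Q_k(s)=\sum_a\pi_k(a|s)Q_k(s,a).$$

The truncation, the stopping test and the choice of policy give, respectively,

$$0\le v_k\le c,\qquad sp\{\mathcal T_kv_k-v_k\}\le\varepsilon_k,\qquad \overline Q_k\ge\mathcal T_kv_k.\tag{2}$$

In particular $Q_k$ and $\overline Q_k$ take values in $[0,H]$. We use nothing about the planner's output beyond (2).

## 5 Learning with SCAL

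We first bound the *model error*

$$\xi_k(s,a)=Q_k(s,a)-r(s,a)-p_{sa}\cdot v_k$$

from both sides.

**Lemma 3.** *In a good episode, for all $(s,a)$,*

$$-\varepsilon_k\ \le\ \xi_k(s,a)\ \le\ 74H\sqrt{\Gamma b_k/N_k^+(s,a)}.$$

*Proof.* Write $p=p_{sa}$.

*Lower bound.* We have $r(s,a)\in\mathcal R_k(s,a)$. If $p(\bar s)\ge\eta_k$, then $p\in\mathcal P_k(s,a)$ and $\xi_k\ge0$. Otherwise fix any $q_0\in\mathcal P_k(s,a)$. Starting from $p$, move mass $\eta_k-p(\bar s)$ to $\bar s$ from the states where $p>q_0$, without taking any of them below $q_0$. Enough mass is available, since

$$\sum_{s'}(p(s')-q_0(s'))^+\ge q_0(\bar s)-p(\bar s)\ge\eta_k-p(\bar s).$$

Each coordinate of the resulting distribution $q$ lies between those of $p$ and $q_0$, and $q(\bar s)=\eta_k$. So $q\in\mathcal P_k(s,a)$, and $q\cdot v_k\ge p\cdot v_k-c\eta_k\ge p\cdot v_k-\varepsilon_k$.

*Upper bound.* Let $x=\Gamma b_k/N_k^+$. Since $\xi_k\le H$, we may assume $x\le1$. Let $Z$ be the support of $p$, and let $(\rho,q)$ attain $Q_k(s,a)$. As $p$ and $q$ both have mass one,

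$$(q-p)\cdot v_k=\sum_{s'}\big(p(s')-q(s')\big)\big(c-v_k(s')\big)\le2c\sum_{s'\in Z}\beta_p(s').$$

Here the terms outside $Z$ were dropped because they are non-positive, and on $Z$ both $p(s')$ and $q(s')$ lie in $B_p(s')$. Cauchy–Schwarz gives $\sum_{s'\in Z}\sqrt{\widehat p(s')}\le\sqrt\Gamma$. Also $\max\{1,N_k-1\}\ge N_k^+/2$. Therefore

$$\sum_{s'\in Z}\beta_p(s')\le\sqrt{14x}+\tfrac{98}3x\le37\sqrt x.$$

In the same way $\rho-r(s,a)\le2\beta_r\le74\,r_{\max}\sqrt x$. Adding the two estimates gives the claim. ∎

The next lemma replaces the fixed-point theory of the truncated operator.

**Lemma 4 (optimism).** *In a good episode, $g^*+v_k(s)\le\overline Q_k(s)+2\varepsilon_k$ for all $s$.*

*Proof.* Shift $h^*$ so that $h^*\le v_k$, with equality at some state $s_0$. By the lower bound in Lem. 3 and by (1),

$$L_kv_k(s)\ge\max_a\{r(s,a)+p_{sa}\cdot h^*\}-\varepsilon_k=h^*(s)+g^*-\varepsilon_k=:f(s).$$

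Since $sp\{f\}\le c$, we also have $\min L_kv_k+c\ge\min f+c\ge f(s)$. Hence $\mathcal T_kv_k\ge f$. In particular the residual $\mathcal T_kv_k-v_k$ is at least $g^*-\varepsilon_k$ at $s_0$. By (2) its span is at most $\varepsilon_k$, so it is at least $g^*-2\varepsilon_k$ everywhere. Finally, $\overline Q_k\ge\mathcal T_kv_k$. ∎

Summing Lem. 4 along the trajectory gives the main result (see App. A).

**Theorem 5.** *Let $M$ be weakly communicating with $sp\{h^*\}\le c$. With probability at least $1-\delta$, simultaneously for all $T\ge1$, the regret of SCAL satisfies*

$$\Delta(T)\le280\,(r_{\max}+c)\sqrt{\Gamma SAT\ln\frac{2SAT}\delta}.\tag{3}$$

*On the same event, whenever $T/\delta\ge2$,*

$$\Delta(T)\le1000\max\{r_{\max},c\}\sqrt{\Gamma SAT\ln\frac T\delta}.\tag{4}$$

Inequality (4) is Thm. 12 of Fruit et al. (2018), with an explicit constant and no neglected term. The condition $T/\delta\ge2$ only keeps the logarithm away from zero. It excludes just the case $T=1$, $\delta>1/2$, where $\Delta(1)\le r_{\max}$.

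The theorem holds for any planner whose output satisfies (2). One example replaces the randomized policy by a deterministic policy that is greedy for $Q_k$. Fruit et al. (2018) also obtain a bound scaling with $\min\{c,r_{\max}D\}$ by running a second planner alongside ScOpt. App. B derives such a bound from (2), without the second planner.

## 6 Conclusion

We have shown that the regret guarantee of SCAL follows from the three inequalities (2), which its planner satisfies by construction. Whether ScOpt solves the span-constrained optimization problem is a separate question, which the regret bound does not need and which we have not revisited. The same is true of the feasibility and unichain properties. We have not optimized the constants, and the rate remains above the minimax rate attained by later algorithms.

## Index of the Appendix

- App. A proves Thm. 5.
- App. B treats MDPs of small diameter. It is not used in the proof of Thm. 5.

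## A Regret Analysis (Proof of Thm. 5)

Let $k_t$ be the episode in which step $t$ is executed. For a horizon $T$, write $m=k_T$ and $b=\ln(2SAT/\delta)$. Then $b_k\le b$ for $k\le m$.

### A.1 Counting visits and episodes

Let $W=\sum_{t\le T}N_{k_t}^+(s_t,a_t)^{-1/2}$. We claim that

$$m\le W,\qquad\sum_{t\le T}\varepsilon_{k_t}\le r_{\max}W,\qquad W\le\sqrt{12SAT}.\tag{5}$$

In each completed episode $k$, some pair is played $N_k^++1$ times and contributes at least $2$ to $W$. The first step contributes $1$. So $W\ge\max\{1,2(m-1)\}\ge m$.

The second inequality holds because $N_k^+\le t_k$.

For the third, suppose the $j$-th play of a pair occurs in episode $k$. Then $j\le N_k+N_k^++1\le3N_k^+$. If $n_{sa}$ counts the plays of $(s,a)$ up to step $T$, Cauchy–Schwarz gives

$$W\le\sum_{s,a}\sum_{j\le n_{sa}}\sqrt{3/j}\le\sum_{s,a}\sqrt{12\,n_{sa}}\le\sqrt{12SAT}.$$

### A.2 A single martingale

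Whether an episode ends depends on the action drawn, so we index by draws, including the discarded ones. Suppose draw $i$ yields action $a$ in state $s$ during episode $k$. If it is discarded, set $X_i=\overline Q_k(s)-Q_k(s,a)$. If it is executed at step $t$, set

$$X_i=\big[\overline Q_k(s)-Q_k(s,a)\big]+\big[r(s,a)+p_{sa}\cdot v_k-r_t-v_k(s_{t+1})\big].$$

The history before the draw determines $k$, $s$, $v_k$, $Q_k$ and $\pi_k$. Given that history, the first bracket has mean zero. Given $a$ as well, we know whether the draw is executed, and if it is, the second bracket has mean zero. Each bracket lies in $[-H,H]$. Thus $(X_i)$ are martingale differences bounded by $2H$.

By Azuma's inequality and $\sum_n\delta/(4n^2)<\delta/2$, with probability at least $1-\delta/2$,

$$\sum_{i\le n}X_i\le2H\sqrt{2n\ln(4n^2/\delta)}\quad\text{for all }n\ge1.$$

Let $i(t)$ be the draw executed at step $t$. Then $i(T)=T+m-1\le2T$, and $\ln(16T^2/\delta)\le4b$. Each of the $m-1$ discarded draws has $X_i\ge-H$. On this event, therefore, for all $T$,

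$$\sum_{t\le T}X_{i(t)}\le8H\sqrt{Tb}+Hm.\tag{6}$$

### A.3 Summing along the trajectory

With probability at least $1-\delta$, all episodes are good (Lem. 1) and (6) holds for all $T$. On this event, Lem. 4 gives, with $k=k_t$,

$$\begin{aligned}g^*-r_t&\le\overline Q_k(s_t)-v_k(s_t)-r_t+2\varepsilon_k\\&=X_{i(t)}+\xi_k(s_t,a_t)+\big[v_k(s_{t+1})-v_k(s_t)\big]+2\varepsilon_k.\end{aligned}$$

The bracket telescopes to at most $c$ in each episode. Summing over $t\le T$ and using (6), Lem. 3 and (5),

$$\begin{aligned}\Delta(T)&\le8H\sqrt{Tb}+Hm+74H\sqrt{\Gamma b}\,W+cm+2r_{\max}W\\&\le8H\sqrt{Tb}+\big(3+74\sqrt{\Gamma b}\big)H\sqrt{12SAT}.\end{aligned}$$

Since $b\ge\ln2$, we have $3\le4\sqrt{\Gamma b}$. As $8+78\sqrt{12}<280$, this proves (3).

For (4), assume $T/\delta\ge2$. If $T\ge SA$, then $b\le3\ln(T/\delta)$, and (4) follows from (3) because $560\sqrt3<1000$. If $T<SA$, then (4) follows from $\Delta(T)\le r_{\max}T\le r_{\max}\sqrt{SAT}$. ∎

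## B MDPs with Small Diameter

The diameter $D$ is the largest, over ordered pairs of distinct states, of the least expected time to travel from the first to the second. The argument below adapts the shortest-path bound of Jaksch et al. (2010). Qian et al. (2018, Sec. 3.4) also mention that bound in connection with SCAL.

**Proposition 6.** *Thm. 5 remains true with $c$ replaced in (3) and (4) by $c'=\min\{c,\ r_{\max}(3D+1)\}$.*

*Proof.* Assume $D<\infty$. We first show that $sp\{v_k\}\le r_{\max}(3D+1)$ in every good episode.

Write $v=v_k$ and $d=\mathcal T_kv-v$. At a maximizer of $v$ we have $d\le r_{\max}$. By (2), $d\le2r_{\max}$ everywhere. Let $Y$ be the set of maximizers of $\mathcal T_kv$. Since $sp\{d\}\le\varepsilon_k\le r_{\max}$, every $y\in Y$ satisfies $v(y)\ge\max v-r_{\max}$.

Every state at which $\mathcal T_kv<L_kv$ belongs to $Y$. So for $s\notin Y$ and any action $a$, Lem. 3 gives

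$$p_{sa}\cdot v\le L_kv(s)+\varepsilon_k=\mathcal T_kv(s)+\varepsilon_k\le v(s)+3r_{\max}.$$

From any state $s$, follow a policy that reaches $Y$ in expected time at most $D$. Until it does, $v$ increases in expectation by at most $3r_{\max}$ per step. Optional stopping gives $\max v-r_{\max}\le v(s)+3r_{\max}D$, which is the claimed bound.

Thus $0\le v_k\le c'$ in good episodes. The upper bound of Lem. 3 and App. A use $c$ only as a bound on $v_k$, so they hold with $c'$. In App. A.2, multiply $X_i$ by the indicator of $\max v_k\le c'$, which is known before the draw and equals one in good episodes. Lem. 4 is unchanged. ∎
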